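# An Exact Optimality Test for Affine Controllers in Witsenhausen's Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Witsenhausen showed in 1968 that a two-stage linear system with Gaussian noise and quadratic cost can require nonlinear control. His problem has two parameters, a control weight $k$ and an input standard deviation $\sigma$. The set of parameters for which affine control is optimal has remained undetermined. This paper determines it: an affine pair of controllers is optimal if and only if $k\ge k_c(\sigma)$, where $k_c=0$ for $\sigma\le 1/2$ and otherwise

$$k_c=(1+r)\sqrt{r(2-r)},\qquad \sigma=\frac{1}{(2-r)\sqrt{1-r^2}},\qquad 0<r<1 .$$

In particular, affine control is optimal whenever $\sigma\le1/2$ or $k\ge2$. The same threshold holds in every dimension and for every nonsingular input covariance, with $\sigma^2$ its largest eigenvalue.

These statements follow from a necessary and sufficient matrix inequality for general two-stage linear-quadratic-Gaussian teams. The proof treats the second controller as a soft prototype readout. An exact loss decomposition shows that the inequality is sufficient. When it fails, separating a small group of prototypes from the rest lowers the cost.

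## 1. Introduction

Affine controllers are optimal for linear-quadratic-Gaussian (LQG) teams with static information [2], and more generally with partially nested information [3]. Witsenhausen's counterexample [1] shows that this can fail for other information patterns. A first controller observes $X_0\sim\mathcal N(0,\sigma^2)$ and moves the state to $U=f(X_0)$. A second controller observes $Y=U+N$, where $N$ is independent standard Gaussian noise, and tries to cancel the state. The cost is

$$J(f,g)=k^2\,\mathbb E|U-X_0|^2+\mathbb E|U-g(Y)|^2,\qquad k>0. \tag{1}$$

For $k\sigma=1$ and small $k$, a two-point map $f$ beats every affine pair.

One line of work has enlarged the known advantage of nonlinear control. Mitter and Sahai [5] showed that the cost ratio can be arbitrarily large, and numerical studies such as [6] found good staircase controllers. Wu and Verdú [7] recast the problem through optimal transport. They proved that affine control is suboptimal for $k<0.564$ and large $\sigma$, and asymptotically optimal as $\sigma\to0$. Whether it is *exactly* optimal for any $k,\sigma>0$ was left open. A second line of work gives information-theoretic lower bounds [8, 9, 10]. Bansal and Başar [4] asked the broader question of when an affine law is optimal in a two-stage team, and identified a class, not containing (1), in which it always is.

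The approach here has a parallel in prototype learning. Cirrincione and Kumar [11] analyse a readout that assigns an input to prototypes with Boltzmann weights and returns their soft centroid. They split its loss into a reconstruction term and a prototype variance $V$, and use the split to study whether prototypes stay together or separate.

The best second controller in (1) is such a readout. Suppose that $f$ rounds to the nearest of the points $p_j$, and that $p_j$ is used with probability $\pi_j$. The posterior weights are then $q_j(y)\propto\pi_je^{-|y-p_j|^2/2}$, and

$$\min_g J(f,g)=k^2\,\mathbb E\min_j|X_0-p_j|^2+\mathbb E\sum_jq_j(Y)\,|p_j-\mu(Y)|^2,\qquad \mu=\sum_jq_jp_j .$$

The cost is therefore a quantisation error plus $V$. An affine controller corresponds to a Gaussian continuum of prototypes, and the question is whether breaking up this continuum can pay.

Four results are obtained.

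1. **Exact decomposition of the excess cost** (Sections 4.1–4.2). The cost of any pair of controllers, relative to a stationary linear pair, is the expectation of one explicit quadratic form plus three nonnegative terms.
2. **Optimality test** (Section 4.3). A stationary linear pair is globally optimal if and only if a matrix inequality in one scalar unknown is feasible.
3. **The affine region of Witsenhausen's problem** (Section 4.4). The region is found in closed form in every dimension. Throughout it, the optimal pair is unique.
4. **Other teams** (Section 5). The test covers noisy observations and side information, and gives an exact portion of the trade-off between power and estimation error.

Sections 2 and 3 contain the tools and the model. Section 6 compares the results with earlier work, Section 7 tabulates the threshold, and Sections 8 and 9 discuss what remains open.

## 2. Background

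### 2.1 The soft centroid decomposition

**Fact 1.** Let $q$ be a probability measure, let $p(\cdot)$ be a square-integrable vector-valued map, and put $\mu=\int p\,dq$. For every vector $z$,

$$\int|z-p|^2\,dq=|z-\mu|^2+\int|p-\mu|^2\,dq .$$

The identity is classical and follows by expanding the square. It is the form derived within the proof of [11, Proposition 1]. The statement of that proposition replaces $|z-\mu|^2$ by the squared distance to the nearest prototype. That replacement is not valid in general and is not used here.

### 2.2 The S-lemma

**Fact 2** (Yakubovich; see [12]). Let $\alpha,\beta$ be quadratic forms on a finite-dimensional real space, with $\beta(z_0)>0$ for some $z_0$. If $\beta(z)\ge0$ implies $\alpha(z)\ge0$, then $\alpha-\theta\beta$ is positive semidefinite for some $\theta\ge0$.

## 3. The Two-Stage Team

### 3.1 Definition

Let $X$ and $N$ be independent standard Gaussian vectors of any finite dimensions. A *pair* $(f,g)$ consists of two Borel maps. It determines

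$$U=f(X),\qquad Y=GX+HU+N,\qquad Z=BX+AU,$$

and has cost

$$J(f,g)=\mathbb E\,Q(X,U)+\mathbb E|Z-g(Y)|^2. \tag{2}$$

Here $A,B,G,H$ are fixed matrices with $H\ne0$, and $Q$ is a quadratic form with $Q(0,u)=u^\top Q_0u$ and $Q_0\succ0$. A pair is *optimal* if it minimises (2) over all pairs.

Since $Q(x,u)\ge c|u|^2-c'|x|^2$ for some $c,c'>0$, the cost is finite exactly when $U$ and $g(Y)$ are square integrable. Only such pairs are considered.

Witsenhausen's problem in $\mathbb R^d$, with $X_0=\Sigma^{1/2}X$ and $\Sigma\succ0$, is the case

$$G=B=0,\qquad H=A=I,\qquad Q(x,u)=k^2|u-\Sigma^{1/2}x|^2. \tag{3}$$

### 3.2 Stationary gains

For a gain matrix $F$, put

$$L=G+HF,\qquad M=B+AF,\qquad C=(I+L^\top L)^{-1},$$

$$\Gamma=MCL^\top,\qquad R=Q_0+(A-\Gamma H)^\top(A-\Gamma H).$$

If $U=FX$, then $X$ given $Y$ has law $\mathcal N(CL^\top Y,C)$, so the best second controller is $g(y)=\Gamma y$. This linear pair is written $(F,\Gamma)$, and its cost is written $J_F$.

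Against the second controller $\Gamma$, an arbitrary first controller has cost $\mathbb E\,c_F(X,U)+\operatorname{tr}\Gamma\Gamma^\top$, where

$$c_F(x,u)=Q(x,u)+|(A-\Gamma H)u+(B-\Gamma G)x|^2 .$$

**Definition 1.** The gain $F$ is *stationary* if $u=Fx$ minimises $c_F(x,u)$ for every $x$.

The part of $c_F$ that is quadratic in $u$ is $u^\top Ru$. Hence, for stationary $F$ and any $f$,

$$J(f,\Gamma)=J_F+\mathbb E\,\Delta^\top R\Delta,\qquad \Delta=f(X)-FX. \tag{4}$$

**Proposition 1** (Reduction to stationary gains). *Every optimal affine pair is $(F,\Gamma)$ for a stationary $F$.*

*Proof.* Let $f(x)=Fx+u_0$. The constant $u_0$ shifts $Y$ and $Z$ by known vectors, so it leaves the least estimation error unchanged. It adds $u_0^\top Q_0u_0$ to the first term of (2). Optimality therefore forces $u_0=0$, and then $g(y)=\Gamma y$.

The unique minimiser of $c_F(x,\cdot)$ is linear in $x$. If this linear map differed from $F$, using it as the first controller would strictly lower the cost. ∎

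## 4. Theoretical Analysis

In Sections 4.1–4.3, $F$ is a fixed stationary gain. Write $\varphi$ for a standard Gaussian density and $\varphi_C$ for the density of $\mathcal N(0,C)$.

Under an arbitrary pair $(f,g)$, the law of $X$ given $Y=y$ is the Boltzmann assignment

$$q_y(dx)\ \propto\ \exp\!\big(-\tfrac12|y-Gx-Hf(x)|^2\big)\,\varphi(x)\,dx .$$

Define the soft centroids

$$m(Y)=\mathbb E[X\mid Y],\qquad \mu(Y)=\mathbb E[Z\mid Y],\qquad \bar\Delta=\mathbb E[\Delta\mid Y],$$

and the *centroid displacement*

$$\xi=m(Y)-CL^\top Y .$$

All of these are square integrable.

### 4.1 Loss decomposition for any pair

**Proposition 2** (Excess cost). *Let $V_\Delta=\mathbb E|A(\Delta-\bar\Delta)|^2$. Every pair satisfies*

$$J(f,g)-J_F=\mathbb E\big[\Delta^\top R\Delta-|M\xi+A\Delta|^2\big]+V_\Delta+\mathbb E|g(Y)-\mu(Y)|^2 .$$

*Proof.* Fact 1, applied conditionally on $Y$, gives

$$\mathbb E|Z-g(Y)|^2=\mathbb E|g(Y)-\mu(Y)|^2+\mathbb E|Z-\mu(Y)|^2 .$$

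The same holds with $\Gamma Y$ in place of $g(Y)$. Subtracting the two identities and using (4),

$$J(f,g)=J_F+\mathbb E\,\Delta^\top R\Delta-\mathbb E|\mu(Y)-\Gamma Y|^2+\mathbb E|g(Y)-\mu(Y)|^2 .$$

Since $Z=MX+A\Delta$ and $\Gamma=MCL^\top$, one has $\mu(Y)-\Gamma Y=M\xi+A\bar\Delta$. Apply Fact 1 once more, to the prototypes $A\Delta$ and the point $-M\xi$, which is a function of $Y$. This gives

$$\mathbb E|M\xi+A\Delta|^2=\mathbb E|M\xi+A\bar\Delta|^2+V_\Delta .$$

Substitution completes the proof. ∎

### 4.2 How far the centroid can move

The only negative term in Proposition 2 involves $\xi$. Its size is limited by the change in the transmitted signal.

**Proposition 3** (Displacement budget). *For every $f$,*

$$\mathcal D:=\mathbb E|H\Delta|^2-\mathbb E\,\xi^\top C^{-1}\xi\ \ge\ 0 .$$

*Proof.* Let $p$ be the joint density of $(X,Y)$ under $f$, and let $p^0$ be the joint density under the gain $F$. With $S=I+LL^\top$, the latter has the two factorisations

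$$p^0(x,y)=\varphi(x)\,\varphi(y-Lx)=\varphi_S(y)\,\varphi_C(x-CL^\top y). \tag{5}$$

Introduce a third probability density,

$$\tilde p(x,y)=\varphi_S(y)\,\varphi_C(x-m(y)).$$

Under $f$ one has $Y-LX=N+H\Delta$ and $X-CL^\top Y=(X-m(Y))+\xi$. The two factorisations give, respectively,

$$\log\frac{p}{p^0}(X,Y)=\langle N,H\Delta\rangle+\tfrac12|H\Delta|^2,$$

$$\log\frac{\tilde p}{p^0}(X,Y)=\xi^\top C^{-1}(X-m(Y))+\tfrac12\,\xi^\top C^{-1}\xi .$$

All four terms on the right are integrable. The term $\langle N,H\Delta\rangle$ has mean zero because $N$ is independent of $X$. The term $\xi^\top C^{-1}(X-m(Y))$ has conditional mean zero given $Y$. Thus

$$\mathcal D=2\int p\log\frac{p}{\tilde p},$$

which is twice a relative entropy and is nonnegative. ∎

### 4.3 Optimality theorem

For $\theta\ge0$, define a quadratic form in two deterministic vectors $\eta,\delta$:

$$\Psi_\theta(\eta,\delta)=\delta^\top R\delta-|M\eta+A\delta|^2-\theta\big(|H\delta|^2-\eta^\top C^{-1}\eta\big).$$

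Propositions 2 and 3 combine into the exact identity

$$\boxed{\,J(f,g)-J_F=\mathbb E\,\Psi_\theta(\xi,\Delta)+\theta\,\mathcal D+V_\Delta+\mathbb E|g(Y)-\mu(Y)|^2\,} \tag{6}$$

whose last three terms are nonnegative.

**Theorem 1** (Optimality test). *For a stationary gain $F$, the following are equivalent.*

*(i) The pair $(F,\Gamma)$ is optimal among all Borel pairs.*

*(ii) For all vectors $\eta,\delta$,*

$$\eta^\top C^{-1}\eta\le|H\delta|^2\quad\Longrightarrow\quad|M\eta+A\delta|^2\le\delta^\top R\delta .$$

*(iii) For some $\theta\ge0$ the form $\Psi_\theta$ is positive semidefinite, that is,*

$$\begin{pmatrix}\theta C^{-1}-M^\top M&-M^\top A\\-A^\top M&R-A^\top A-\theta H^\top H\end{pmatrix}\succeq0 .$$

*If these conditions hold and $A$ is injective, the optimal pair is unique up to null sets.*

*Proof.* The implication (iii)⇒(i) follows from (6). The implication (ii)⇒(iii) is Fact 2 with $\beta=|H\delta|^2-\eta^\top C^{-1}\eta$, which takes a positive value because $H\ne0$. The implication (i)⇒(ii) is proved in Appendix A by constructing a better pair from any violation of (ii).

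For uniqueness, let $(f,g)$ be optimal. Then (6) gives $V_\Delta=0$, so $\Delta=\bar\Delta$ almost surely. The left side is a function of $X$, the right side is a function of $Y$, and $(X,Y)$ has an everywhere positive density. By Fubini's theorem, $\Delta$ is almost surely constant. As in Proposition 1, the constant is zero and $g(y)=\Gamma y$ almost everywhere. ∎

**Corollary 1** (Scalar form). *If $U$ and $Z$ are scalar, a stationary gain gives an optimal pair if and only if*

$$|A|+|H|\sqrt{MCM^\top}\ \le\ \sqrt R .$$

*Proof.* By homogeneity it suffices to take $\delta=1$ in (ii). As $\eta$ ranges over $\eta^\top C^{-1}\eta\le|H|^2$, the number $M\eta$ ranges over the interval with endpoints $\pm|H|\sqrt{MCM^\top}$. ∎

### 4.4 The affine region of Witsenhausen's problem

The function

$$h(\rho)=\frac1{(2-\rho)\sqrt{1-\rho^2}}$$

is an increasing bijection from $[0,1)$ onto $[1/2,\infty)$. Put $r=0$ if $\sigma\le1/2$ and $r=h^{-1}(\sigma)$ otherwise, and define

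$$k_c(\sigma)=(1+r)\sqrt{r(2-r)} .$$

This function is nondecreasing, is always less than $2$, and tends to $2$ as $\sigma\to\infty$.

**Theorem 2** (Exact threshold). *Consider problem (3) in any dimension, and let $\sigma^2$ be the largest eigenvalue of $\Sigma$. Some affine pair is optimal if and only if $k\ge k_c(\sigma)$. In that case the optimal pair is unique up to null sets.*

*In dimension one this pair is*

$$U=\lambda X_0,\qquad g(y)=\frac{\lambda^2\sigma^2}{1+\lambda^2\sigma^2}\,y,$$

*where $\lambda$ is the largest root in $(0,1)$ of $k^2(1-\lambda)(1+\lambda^2\sigma^2)^2=\lambda$.*

*Proof.* **Step 1: stationary gains are diagonal.** In case (3),

$$L=M=F,\qquad \Gamma=I-(I+FF^\top)^{-1},\qquad R=k^2I+(I-\Gamma)^2,$$

and stationarity reads $RF=k^2\Sigma^{1/2}$. It follows that

$$k^4\Sigma=RFF^\top R=R\,\Gamma(I-\Gamma)^{-1}R .$$

In an orthonormal basis that diagonalises the symmetric matrix $\Gamma$, the matrices $R$, $\Sigma$ and $F=k^2R^{-1}\Sigma^{1/2}$ are therefore all diagonal.

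**Step 2: dimension one.** A stationary gain is $F=\lambda\sigma$ with $\lambda=k^2/R\in(0,1)$. For any $\lambda\in(0,1)$ put

$$\rho=\frac{\lambda\sigma}{\sqrt{1+\lambda^2\sigma^2}},\qquad\text{so that}\qquad \lambda=\frac{\rho}{\sigma\sqrt{1-\rho^2}},\qquad \Gamma=MCM^\top=\rho^2 .$$

The gain $\lambda\sigma$ is stationary exactly when

$$k^2=\kappa(\lambda):=\frac{\lambda}{(1-\lambda)(1+\lambda^2\sigma^2)^2},$$

and then $R=(1-\rho^2)^2/(1-\lambda)$. By Corollary 1, a stationary gain is optimal exactly when $1+\rho\le\sqrt R$, that is, when

$$1-\lambda\le(1-\rho)^2. \tag{7}$$

Inequality (7) says that $\lambda\ge\rho(2-\rho)$. By the formula for $\lambda$, this is equivalent to $\sigma\le h(\rho)$, and hence to $\rho\ge r$. The same formula is increasing in $\rho$ and takes the value $\lambda_c:=r(2-r)$ at $\rho=r$. So (7) is equivalent to $\lambda\ge\lambda_c$.

For $\lambda\in(0,1)$ satisfying (7),

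$$\frac{\lambda\kappa'(\lambda)}{\kappa(\lambda)}=\frac1{1-\lambda}-4\rho^2\ \ge\ \frac1{(1-\rho)^2}-4\rho^2\ >\ 0,$$

because $2\rho(1-\rho)<1$. Thus $\kappa$ is strictly increasing on $[\lambda_c,1)$. It tends to infinity at $1$, and

$$\kappa(\lambda_c)=\frac{r(2-r)(1-r^2)^2}{(1-r)^2}=k_c(\sigma)^2 .$$

A stationary gain satisfying (7) therefore exists exactly when $k\ge k_c(\sigma)$, and it corresponds to the largest root of $\kappa(\lambda)=k^2$. Together with Proposition 1, this proves the scalar equivalence and the stated formula.

**Step 3: necessity in any dimension.** Suppose that an affine pair is optimal. By Proposition 1 and Step 1, it acts separately on the coordinates of an eigenbasis of $\Sigma$, and its cost is the sum of the scalar costs. If $k<k_c(\sigma)$, Step 2 supplies a strictly better scalar pair for a coordinate of variance $\sigma^2$. Using that pair in this coordinate lowers the total cost, which is a contradiction.

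**Step 4: sufficiency in any dimension.** Scalar optimality in each coordinate is not enough, since a nonlinear controller could use one coordinate to signal about another. A single multiplier $\theta$ must be found for all coordinates.

Consider a scalar stationary gain $F$ with $\Gamma=b\in(0,1)$. In the variable $\zeta=F\eta$,

$$\Psi_\theta=(R-\theta)\,\delta^2+\frac\theta b\,\zeta^2-(\zeta+\delta)^2,\qquad R=k^2+(1-b)^2 .$$

This form is positive semidefinite exactly when $\theta>b$ and $(R-\theta-1)(\theta/b-1)\ge1$. Equivalently,

$$\theta>b\qquad\text{and}\qquad k^2\ \ge\ \theta+\frac{\theta}{\theta-b}-(1-b)^2. \tag{8}$$

The right side is increasing in $b$. Hence, if (8) holds for some $b$, it holds with the same $\theta$ for every smaller positive $b$.

Now let $k\ge k_c(\sigma)$, and write $\Sigma=\operatorname{diag}(\sigma_i^2)$ with $\sigma_1=\sigma$. Step 2 and Theorem 1 give a stationary value $b_1$ for the first coordinate and a $\theta$ satisfying (8).

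A value $b\in(0,1)$, with gain $F=\sqrt{b/(1-b)}$, is stationary for the standard deviation

$$s(b)=\sqrt{\frac b{1-b}}\,\Big(1+\frac{(1-b)^2}{k^2}\Big).$$

The function $s$ is continuous, with $s(0)=0$ and $s(b_1)=\sigma_1$. Each $\sigma_i$ therefore equals $s(b_i)$ for some $b_i\in(0,b_1]$.

The resulting diagonal gain is stationary. Its form $\Psi_\theta$ is the sum of the scalar forms, each of which is positive semidefinite by (8). Theorem 1 gives optimality, and also uniqueness because $A=I$. ∎

**Remark 1.** The constant $1/2$ has a simple heuristic meaning. For small $k$, the best linear controller nearly erases the state, at cost about $k^2x^2$ when $X_0=x$. A rare large value $x$ could instead be moved to a point $z$ at which the second controller recognises it. Comparing Gaussian tails shows that this requires $z>x/\sigma$. The move costs $k^2(z-x)^2$, which is cheaper when $z<2x$. The two requirements are compatible precisely when $\sigma>1/2$.

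## 5. Theoretical Connections

### 5.1 General two-stage LQG teams

Let $\omega$ be a centred Gaussian vector. A first agent observes $O_1\omega$ and chooses $U$. A second agent observes $O_2\omega+H_0U$, with $H_0\ne0$, and chooses $U'$. The cost is the expectation of a quadratic form in $(\omega,U,U')$ that is positive definite in $(U,U')$.

**Proposition 4** (Normal form). *If the conditional covariance of $O_2\omega$ given $O_1\omega$ is nonsingular, this team reduces to (2), up to an additive constant, by changes of variables that preserve affine pairs.*

*Proof.* Replace the first observation by an equivalent standard Gaussian vector $X$. After an invertible linear change, the second observation becomes $Y=GX+HU+N$, with $N$ standard and independent of $X$. The vector $\omega$ is a linear function of $(X,N)$ plus an independent centred remainder, and the remainder contributes only a constant to the cost.

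Completing the square in $U'$ and rescaling $U'$ turns the rest of the cost into

$$\mathbb E\,Q'(X,N,U)+\mathbb E|A'U+B'X+EN-U'|^2 .$$

The $U$-block of $Q'$ is a Schur complement of a positive definite matrix, so it is positive definite. Because $N$ is independent of $(X,U)$, setting $N=0$ in $Q'$ changes its expectation by a constant. Finally, substitute $N=Y-GX-HU$ in the second term and put $g(Y)=U'-EY$. ∎

### 5.2 The trade-off between power and estimation error

**Corollary 2.** *In the scalar problem (1), let $0<P<\sigma^2$ and $\sqrt P\le\sigma(1-r)^2$. Then*

$$\min\Big\{\mathbb E|U-g(Y)|^2:\ \mathbb E|U-X_0|^2\le P\Big\}=\frac{(\sigma-\sqrt P)^2}{1+(\sigma-\sqrt P)^2}.$$

*For $\sigma\le1/2$ this covers every $P\in(0,\sigma^2)$.*

*Proof.* Put $\lambda=1-\sqrt P/\sigma$, so that $\lambda\ge\lambda_c$. The linear pair with $U=\lambda X_0$ uses power $P$ and has the stated error. By Step 2 above, it minimises (1) for $k^2=\kappa(\lambda)$. No pair can therefore have a smaller error with at most the same power. ∎

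### 5.3 Zero-delay coding with side information

Let a scalar $X\sim\mathcal N(0,1)$ be encoded as $U=f(X)$. The decoder sees $Y=(U+N_1,\ aX+N_2)$, and the cost is $k^2\mathbb EU^2+\mathbb E(X-g(Y))^2$. For $a=0$, the optimality of linear coding is classical [16]. For $a\ne0$, better nonlinear maps have been found numerically at particular parameters [17].

**Corollary 3.** *Let $a\neq0$. Some affine pair is optimal if and only if $k^2(1+a^2)\ge1$, and its encoder is then $U=0$. In particular, no nonzero linear encoder is optimal, however weak the side information.*

*Proof.* Here $A=0$, $M=1$, $|H|=1$, $C=(1+F^2+a^2)^{-1}$ and $R=k^2+C^2F^2$. Stationarity reads $k^2F=C^2F$, and the condition of Corollary 1 reads $C\le R$.

If $F\ne0$, then $R=C^2(1+F^2)=C-a^2C^2<C$, so the condition fails. If $F=0$, the condition is $k^2(1+a^2)\ge1$. ∎

For $a=0$ and $F\ne0$, the same calculation gives $R=C$. The classical Gaussian test channel thus lies exactly on the boundary of the test.

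## 6. Comparison with Related Results

**Structural conditions.** The results of [2, 3, 4] guarantee affine optimality from the information pattern or the form of the cost. They cannot distinguish between parameter values within (1). Theorem 1 depends on the coefficients and is necessary as well as sufficient.

**Lower bounds.** Grover and Sahai [8] combine an information bound with the triangle inequality, and [9] develops this into a constant-factor characterisation in finite dimensions. These are the closest precedents for Proposition 3. The bound here is centred on the candidate linear pair, which makes it exact at that pair.

Choudhuri and Mitra [10] characterise the limit of infinitely many identically distributed coordinates. Their converse also bounds the scalar cost from below, and it may be possible to extract the sufficiency half of Theorem 2 for $\Sigma=\sigma^2I$ from it. Their achievability argument uses long block codes, so it does not give necessity in a fixed dimension.

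**Functional inequalities.** For the scalar problem, Proposition 3 implies

$$\mathbb E|\mu(Y)-\rho^2Y|^2\le(1+\rho)^2\,\mathbb E\Delta^2 .$$

The left side is a relative Fisher information. This inequality is not claimed as new, since it also follows by composing the entropy–cost and reverse logarithmic Sobolev inequalities for the Ornstein–Uhlenbeck semigroup [13, 14].

**Nonlinear constructions.** The quantisers of [1, 5] alter the controller on typical inputs. Appendix A alters it only on a rare event, in the manner of flash signalling [15]. This reaches every $k<2$ when $\sigma$ is large, compared with $k<0.564$ in [7], and Theorem 2 shows that no construction can go further.

## 7. Numerical Values

No experiments enter the proofs. Table 1 evaluates the closed formulas.

**Table 1.** Points on the boundary of the affine region.

| $r$ | 0 | 0.28 | 0.5 | 0.6 | 0.8 | 0.96 | $\to1$ |
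|---|---|---|---|---|---|---|---|
| $\sigma$ | 0.5 | 0.606 | 0.770 | 0.893 | 1.389 | 3.434 | $\to\infty$ |
| $k_c(\sigma)$ | 0 | 0.888 | 1.299 | 1.466 | 1.764 | 1.958 | $\to2$ |

## 8. Discussion

### 8.1 Why the two bounds meet

The form $|H\delta|^2-\eta^\top C^{-1}\eta$ appears in both halves of the proof. Its average under any controller is twice a relative entropy, so the average cannot be negative. Its value at a single point is twice the exponent that decides whether a rare displaced input can be recognised from $Y$. The S-lemma shows that averaging offers no advantage beyond what a single point already offers. Consequently, if any nonlinear pair beats a stationary linear pair, then a pair that displaces one small group of prototypes does so.

### 8.2 Limitations

For $k<k_c(\sigma)$, Theorem 2 does not identify the optimal controller. The improvement constructed in Appendix A is strict but can be extremely small, and it relies on the unbounded Gaussian tails. Teams with more than two stages, or with singular noise in the second observation, are not covered. The account of earlier work has not been checked against the most recent preprints on Witsenhausen's problem.

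## 9. Conclusions

**Results obtained.** Affine control is optimal in Witsenhausen's problem exactly when $k\ge k_c(\sigma)$, and throughout this region the problem now has an explicit, unique solution. For two-stage LQG teams with nonsingular observation noise, global optimality of a stationary linear pair is equivalent to one finite matrix inequality.

**Open problems.** The optimal controller for $k<k_c(\sigma)$ remains unknown. A first step would be to find the rate at which its advantage vanishes as $k$ increases to $k_c(\sigma)$. It is also open whether an exact finite test exists for teams with three or more stages.

## Appendix A. Proof of (i)⇒(ii) in Theorem 1

**Setting.** Suppose that (ii) fails at $(\eta,\delta)$. Then $H\delta\ne0$. Indeed, $H\delta=0$ would force $\eta=0$ and $\delta^\top R\delta=\delta^\top Q_0\delta+|A\delta|^2\ge|A\delta|^2$, so there would be no violation. After multiplying $\eta$ by a number slightly less than one, it may therefore be assumed that

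$$\eta^\top C^{-1}\eta<|H\delta|^2,\qquad |v|^2>\delta^\top R\delta,\qquad\text{where } v=M\eta+A\delta. \tag{9}$$

Put

$$x=C^{-1}\eta+L^\top H\delta,\qquad y=Lx+H\delta .$$

Since $I-CL^\top L=C$,

$$x-CL^\top y=C(x-L^\top H\delta)=\eta .$$

Comparing the exponents in the two factorisations (5) gives

$$|x|^2+|H\delta|^2=y^\top S^{-1}y+\eta^\top C^{-1}\eta .$$

Together with (9), this yields

$$y^\top S^{-1}y>|x|^2. \tag{10}$$

**The perturbed pair.** For large $t$, let $\Omega_t$ be the event $|X-tx|\le1$, and let $D_t$ be the ball of radius $\sqrt t$ about $ty$. Define

$$f_t(X)=FX+t\delta\,\mathbf 1_{\Omega_t},\qquad g_t(Y)=\Gamma Y+tv\,\mathbf 1_{\{Y\in D_t\}} .$$

Write $\pi_t=\mathbb P(\Omega_t)$. Bounding the Gaussian density from below on a unit ball gives

$$\pi_t\ge\exp\!\big(-\tfrac12t^2|x|^2-O(t)\big). \tag{11}$$

Let $W=Z-\Gamma Y$, computed under $f_t$. By (4) and expansion of the square,

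$$J(f_t,g_t)-J_F=\pi_t\,t^2\,\delta^\top R\delta+\mathbb E\Big[\big(t^2|v|^2-2t\langle v,W\rangle\big)\mathbf 1_{\{Y\in D_t\}}\Big]. \tag{12}$$

The expectation is split according to whether $\Omega_t$ occurs.

**Contribution of $\Omega_t$.** On this event $X=tx+w$ with $|w|\le1$. Since $Mx+A\delta-\Gamma y=M\eta+A\delta=v$,

$$Y=ty+Lw+N,\qquad W=tv+(M-\Gamma L)w-\Gamma N .$$

The noise $N$ is independent of $X$. Hence $\mathbb P(Y\in D_t\mid\Omega_t)\to1$ and $\mathbb E[\,|W-tv|\mid\Omega_t]=O(1)$. The contribution to the expectation in (12) is therefore

$$-\pi_t\,t^2\big(|v|^2+o(1)\big).$$

**Contribution of the complement.** Outside $\Omega_t$, the vectors $Y$ and $W$ equal

$$Y^0=LX+N,\qquad W^0=M(X-CL^\top Y^0).$$

By (5), $Y^0$ and $W^0$ are independent and $Y^0\sim\mathcal N(0,S)$. The contribution is at most

$$\big(t^2|v|^2+2t|v|\,\mathbb E|W^0|\big)\,\mathbb P(Y^0\in D_t)\ \le\ \exp\!\big(-\tfrac12t^2\,y^\top S^{-1}y+O(t^{3/2})\big).$$

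By (10) and (11), this is $o(\pi_t)$.

**Conclusion.** Substituting both contributions into (12),

$$J(f_t,g_t)-J_F\ \le\ -\pi_t\,t^2\big(|v|^2-\delta^\top R\delta-o(1)\big).$$

By (9), the right side is negative for large $t$. The pair $(F,\Gamma)$ is therefore not optimal. ∎

## Appendix B. Notation

| Symbol | Meaning |
|---|---|
| $F,\ \Gamma$ | gains of the first and second linear controllers |
| $L,\ M$ | maps from $X$ to the noiseless observation and to the target, under the gain $F$ |
| $C,\ S$ | posterior covariance of $X$ and covariance of $Y$, under the gain $F$ |
| $R$ | quadratic cost of deviating from $F$ against $\Gamma$ |
| $\Delta,\ \xi$ | deviation of the first controller and displacement of the soft centroid |
| $V_\Delta,\ \mathcal D$ | variance and entropy terms in (6) |
| $k_c(\sigma)$ | threshold for affine optimality |
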